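# HAJEK'S COOLING THEOREM BY COUNTING CROSSINGS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Hajek's necessary and sufficient condition for simulated annealing to converge in probability to the set of global minima. The hypotheses are the original ones: a finite state space, an irreducible and weakly reversible neighbor system, and a deterministic nonincreasing temperature schedule with limit zero. Both directions follow from one inequality for weighted occupation times, which holds because entrances to a set alternate with exits from it. The argument also decides, for each state separately, whether its probability tends to zero.

## 1. Introduction.

Let $V$ be a real function on a finite set $\mathcal S$, let $R$ be a transition matrix on $\mathcal S$, and call $N(x)=\{y: R(x,y)>0\}$ the set of neighbors of $x$. Fix temperatures satisfying

$$T_1\ge T_2\ge\cdots>0,\qquad \lim_{k\to\infty}T_k=0. \tag{1.1}$$

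The annealing chain $(X_k: k\ge1)$ has an arbitrary initial distribution and transition probabilities

$$P_k(x,y)=R(x,y)\exp\bigl(-(V(y)-V(x))^+/T_k\bigr),\qquad y\ne x. \tag{1.2}$$

An *arc* is a pair $(x,y)$ of distinct states with $y\in N(x)$. The system is *irreducible* if a path of arcs leads from each state to each other state. State $y$ is *reachable from $x$ at height $h$* if $V\le h$ at every state of some path from $x$ to $y$, paths of length zero being allowed. In place of reversibility, Hajek [6] assumes the following.

*Property WR (weak reversibility).* Whenever $y$ is reachable from $x$ at height $h$, so is $x$ from $y$.

The *depth* $d(x)$ is the least $e\ge0$ such that a state with smaller $V$ is reachable from $x$ at height $V(x)+e$. On the set $\mathcal S^*$ of global minima we put $d(x)=+\infty$, with $\exp(-\infty)=0$. A *local minimum* is a state of positive depth.

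A *cup* is a nonempty set consisting of all states reachable from some fixed state at some fixed height. Its *bottom* is the set where $V$ attains its minimum over the cup. Its *depth* is the least value of $V$ at a neighbor outside the cup, minus the value on the bottom.

**THEOREM 1 (Hajek [6]).** *Suppose that irreducibility, WR and (1.1) hold.*

(a) *If $x$ is not a local minimum, then $P[X_k=x]\to0$.*

(b) *Let $B$ be the bottom of a cup of depth $d$, its states being local minima of depth $d$. Then $P[X_k\in B]\to0$ if and only if $\sum_k\exp(-d/T_k)=\infty$.*

(c) *Let $d^*$ be the largest depth of a local minimum outside $\mathcal S^*$, or zero if there is none. Then $P[X_k\in\mathcal S^*]\to1$ if and only if $\sum_k\exp(-d^*/T_k)=\infty$.*

REMARKS. (1) For $T_k=c/\log(k+1)$, the condition in (c) reads $c\ge d^*$. The critical value $c=d^*$ needs no separate treatment below.

(2) The proof in [6] controls the time and place of exit from a cup by induction over nested cups. It bounds the probability of early exit by comparison with a birth and death chain. These steps require that the chain climb one level at a time, a restriction which is then removed by inserting artificial states with zero holding times.

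Lemma 3.1 below replaces all of this. We keep Hajek's final step, in which the chain finds a deep minimum during a window of time and stays near it. We also keep his choice of a smaller cup in the proof of necessity.

(3) The closest method is that of Connors and Kumar [4, 5], and the idea of balancing the crossings of a cut with temperature-dependent weights is theirs. They attach to each state a recurrence order, which is the critical exponent for divergence of a weighted occupation series. Balance equations for these orders give the condition for a global minimum to be visited with probability one. Borkar [1] gave a pathwise version, and Niemiro and Pokarowski [10] used the orders to describe tail events.

Divergence of such series does not by itself control the distribution at a given time. What is added here is a form of the balance that holds on a finite interval, up to a stopping time, with an explicit boundary term. This form yields both a hitting estimate and an exit estimate, and hence convergence in probability.

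(4) Other approaches to sharp cooling conditions use multiscale estimates of transition probabilities (Tsitsiklis [11]), the forward equations (Chiang and Chow [3]), functional inequalities (Holley and Stroock [7], Miclo [8]), or large deviation estimates for cycles (Catoni [2]). The present proof needs no hierarchy of cycles, invariant measure, spectral estimate or comparison with a chain at constant temperature. Its only probabilistic tool is the Markov property.

EXAMPLE. Place five states on a line, with arcs in both directions between adjacent states, and let their costs be $1,3,2,4,0$. Their depths are $3,0,1,0,\infty$. If $T_k=c/\log(k+1)$, the probability of the third state tends to zero exactly when $c\ge1$, and that of the first exactly when $c\ge3$.

In §2 we state Theorem 2, which contains Theorem 1. The occupation inequality is proved in §3, two estimates are drawn from it in §4, and the proof is completed in §5. The last section, which is not needed for Theorem 1, treats random holding times.

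## 2. A state-by-state form of Theorem 1.

Irreducibility and WR are assumed from now on. Let $(X_k:k\ge1)$ be any Markov chain on $\mathcal S$ whose transition matrices $P_k$ satisfy the following conditions, for some sequence $(\lambda_k)$ and constants $c_1>0$ and $c_2\ge1$.

**A.1** $\ 1>\lambda_1\ge\lambda_2\ge\cdots>0$ and $\lambda_k\to0$.

**A.2** For every arc $(x,y)$,
$$c_1\lambda_k^{(V(y)-V(x))^+}\le P_k(x,y)\le c_2\lambda_k^{(V(y)-V(x))^+},$$
and $P_k(x,y)=0$ for all other pairs of distinct states.

**THEOREM 2.** *Under irreducibility, WR, A.1 and A.2, every state $z$ satisfies*

$$\lim_{k\to\infty}P[X_k=z]=0\quad\text{if and only if}\quad\sum_{k=1}^\infty\lambda_k^{d(z)}=\infty,$$

*where $\lambda_k^\infty=0$.*

The chain (1.2) satisfies A.1 and A.2 with $\lambda_k=\exp(-1/T_k)$. Part (a) of Theorem 1 is then the case $d(z)=0$. Parts (b) and (c) follow by summing over $z\in B$ and over $z\notin\mathcal S^*$, respectively.

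The statement for an individual local minimum appears as a conjecture in [6, Remark 5]. We claim no priority for it, since finer asymptotics have been studied under various hypotheses (see, for example, [2, 9]).

We need some notation. For $e\ge0$, let $C(x,e)$ be the cup of states reachable from $x$ at height $V(x)+e$, and let $W_e=\{w: d(w)>e\}$. By the definition of depth,

$$w\in W_e\quad\text{if and only if}\quad w\text{ minimizes }V\text{ over }C(w,e). \tag{2.1}$$

By concatenation of paths,

$$w\in C(x,e)\ \text{ and }\ V(w)\le V(x)\quad\text{imply}\quad C(w,e)\subset C(x,e). \tag{2.2}$$

The *height* of an arc $(x,y)$ is $\max\{V(x),V(y)\}$. Thus the exponent in A.2 is the height of the arc minus $V(x)$. Finally, set

$$L_e(s,n)=\sum_{k=s}^{n-1}\lambda_k^e,\qquad K=\bigl(1+c_2|\mathcal S|/c_1\bigr)^{|\mathcal S|},\qquad M=c_2|\mathcal S|^2K .$$

## 3. What goes in must come out.

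Start the chain at time $s$ with any distribution, and let $\tau\ge s$ be a bounded stopping time. For real $H$, define the weighted occupation time

$$G_H(x)=E\sum_{k=s}^{\tau-1}\lambda_k^{(H-V(x))^+}I_{\{X_k=x\}} .$$

**LEMMA 3.1.** *If $x$ and $y$ are reachable from each other at height $h$, and $h\le H$, then*

$$G_H(x)\le K\bigl(\lambda_s^{H-h}+G_H(y)\bigr).$$

PROOF. Let $A$ be any set of states containing $y$ but not $x$. Among the arcs entering $A$, choose one, $(u,v)$, of least height $m$. A path from $x$ to $y$ at height $h$ enters $A$, so such an arc exists and $m\le h$. Every arc leaving $A$ also has height at least $m$. Indeed, WR provides a return path at the height of that arc, and the return path enters $A$.

Give the step from $X_k$ to $X_{k+1}$ the weight $\lambda_k^{H-m}$, which is nonincreasing in $k$. Entrances to $A$ alternate with exits, and each entrance after the first weighs no more than the exit preceding it. The first weighs at most $\lambda_s^{H-h}$. Hence, on every sample path,

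$$\sum_{k=s}^{\tau-1}\lambda_k^{H-m}I_{\{X_k\notin A,\ X_{k+1}\in A\}}\le\lambda_s^{H-h}+\sum_{k=s}^{\tau-1}\lambda_k^{H-m}I_{\{X_k\in A,\ X_{k+1}\notin A\}}. \tag{3.1}$$

By A.2, and since $V(u)\le m\le H$, the chosen arc satisfies

$$\lambda_k^{H-m}P_k(u,v)\ge c_1\lambda_k^{H-V(u)}=c_1\lambda_k^{(H-V(u))^+},$$

while each arc $(u',v')$ leaving $A$ satisfies

$$\lambda_k^{H-m}P_k(u',v')\le c_2\lambda_k^{H-m+(m-V(u'))^+}\le c_2\lambda_k^{(H-V(u'))^+}.$$

Take expectations in (3.1), keeping only the arc $(u,v)$ on the left. As the event $\{k<\tau\}$ is determined by the chain up to time $k$, we obtain

$$c_1G_H(u)\le c_2|\mathcal S|\,F(A),\qquad\text{where}\quad F(A)=\lambda_s^{H-h}+\sum_{u'\in A}G_H(u').$$

Thus adjoining the new state $u$ to $A$ multiplies $F(A)$ by at most $1+c_2|\mathcal S|/c_1$. Begin with $A=\{y\}$ and adjoin states in this way until $x\in A$. Fewer than $|\mathcal S|$ steps are needed, so $G_H(x)\le KF(\{y\})$. ■

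## 4. Reaching a deep cup and staying there.

**LEMMA 4.1.** *For $e\ge0$ and $s<n$,*

$$P[X_k\notin W_e\text{ for all }s\le k<n]\le M/L_e(s,n).$$

PROOF. Let $\tau=\min\{k\ge s: X_k\in W_e\}\wedge n$. Given a state $x$, let $w$ minimize $V$ over $C(x,e)$. By (2.1) and (2.2), $w\in W_e$, so $w$ is not visited during $[s,\tau)$. Lemma 3.1, with $y=w$ and $h=H=V(x)+e$, therefore gives

$$E\sum_{k=s}^{\tau-1}\lambda_k^eI_{\{X_k=x\}}\le K .$$

Summing over $x$ yields $L_e(s,n)P[\tau=n]\le E\,L_e(s,\tau)\le M$. ■

**LEMMA 4.2.** *Let $w$ be a state, let $0\le e<f$, and suppose that $V$ takes no value strictly between $V(w)+e$ and $V(w)+f$. If the chain starts from $w$ at time $s$, then*

$$P[X_k\notin C(w,e)\text{ for some }s\le k\le n]\le M\bigl(\lambda_s^{f-e}+L_f(s,n)\bigr).$$

PROOF. Put $h=V(w)+e$, $H=V(w)+f$ and $\tau=n$. An arc $(x,y)$ leaving $C(w,e)$ has $V(y)>h$, and hence $V(y)\ge H$. So $P_k(x,y)\le c_2\lambda_k^{H-V(x)}$. By Lemma 3.1, the expected number of exits by time $n$ is at most

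$$c_2|\mathcal S|\sum_{x\in C(w,e)}G_H(x)\le M\bigl(\lambda_s^{f-e}+G_H(w)\bigr).$$

Finally, $G_H(w)\le L_f(s,n)$. ■

## 5. Proof of Theorem 2.

5.1. *Sufficiency of the series condition.* Let $e=d(z)$ and suppose that $\sum_k\lambda_k^e=\infty$. In particular $e$ is finite.

First, $z\notin C(w,e)$ for every $w\in W_e$. For suppose that $z\in C(w,e)$, so that $V(z)\ge V(w)$ by (2.1). If $V(z)=V(w)$, then (2.1) and (2.2) give $d(z)>e$. If $V(z)>V(w)$, then by WR the lower state $w$ is reachable from $z$ at height $V(w)+e<V(z)+e$, so $d(z)<e$. Both are impossible.

Choose $\delta>0$ so that no difference of two values of $V$ lies in $(e,e+\delta)$, and let $s<n$. If $X_n=z$, then either the chain avoids $W_e$ during $[s,n)$, or it first meets $W_e$ at some time $j\in[s,n)$, in some state $w$, and leaves $C(w,e)$ by time $n$. Apply Lemma 4.1 to the first event. To the second, apply the Markov property at time $j$ and Lemma 4.2 with $f=e+\delta$. Since $\lambda_j\le\lambda_s$ and $L_{e+\delta}(j,n)\le\lambda_s^\delta L_e(s,n)$, this gives

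$$P[X_n=z]\le\frac{M}{L_e(s,n)}+M\lambda_s^\delta\bigl(1+L_e(s,n)\bigr). \tag{5.1}$$

Fix $r>0$. For large $n$, take the largest $s$ with $L_e(s,n)\ge r$. Then $L_e(s,n)\le r+1$, and $s\to\infty$ as $n\to\infty$ because the series diverges. Thus $\limsup_nP[X_n=z]\le M/r$. As $r$ is arbitrary, $P[X_n=z]\to0$.

5.2. *Necessity of the series condition.* Suppose that $\sum_k\lambda_k^{d(z)}<\infty$. Among the nonnegative numbers of the form $V(y)-V(z)$, let $e$ be the largest for which $\sum_k\lambda_k^e=\infty$. It exists because zero qualifies. Put $C=C(z,e)$. Since $e<d(z)$, we have $V\ge V(z)$ on $C$.

We claim that, for some $s$ and some $p>0$,

$$P[X_k\in C]\ge p\qquad\text{for all }k\ge s. \tag{5.2}$$

If $V(z)+e=\max V$, then $C=\mathcal S$ and the claim is trivial. Otherwise let $V(z)+f$ be the next larger value of $V$, so that $\sum_k\lambda_k^f<\infty$. For all large $s$, Lemma 4.2 shows that the chain started from $z$ at time $s$ stays in $C$ forever with probability at least $1/2$. By irreducibility and A.2, there are arbitrarily large $s$ with $P[X_s=z]>0$. This proves (5.2).

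Now apply Lemma 3.1 with $y=z$, $h=H=V(z)+e$ and $\tau=n$. Since $0\le H-V(x)\le e$ for $x\in C$,

$$p\,L_e(s,n)\le\sum_{x\in C}G_H(x)\le M\Bigl(1+\sum_{k=s}^{n-1}\lambda_k^e\,P[X_k=z]\Bigr).$$

Divide by $L_e(s,n)$, which tends to infinity with $n$. It follows that $\limsup_kP[X_k=z]\ge p/M>0$. Theorem 2, and with it Theorem 1, is proved. ■

REMARK. A state $x\in C$ with $V(x)>V(z)$ has $d(x)<e$, so its probability tends to zero by §5.1. Hence (5.2) also gives

$$\liminf_{k\to\infty}P[X_k\in C,\ V(X_k)=V(z)]>0. \tag{5.3}$$

If $z$ belongs to the set $B$ of Theorem 1(b), then $e<d$, so the states counted in (5.3) lie in $B$. We thus recover the stronger conclusion $\liminf_kP[X_k\in B]>0$ reached in the proof in [6].

## 6. Random holding times.

Hajek deduces Theorem 1 from a version with random holding times [6, Theorem 2]. We did not need that version, but the same argument proves it under one additional hypothesis, B.3 below. An example will show that this hypothesis cannot simply be dropped.

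Let $\lambda(t)\in(0,1)$ be nonincreasing with limit zero. Let $((U_k,Y_k):k\ge0)$ be a homogeneous Markov chain on $[0,\infty)\times\mathcal S$ with $U_k\le U_{k+1}$, and put $X(t)=Y_k$ for $U_k\le t<U_{k+1}$. Assume the following, for some constants $a,D>0$.

**B.1** Given $\mathcal F_k=\sigma(Y_0,\dots,Y_k,U_0,\dots,U_{k+1})$, the law of $Y_{k+1}$ obeys A.2 with $x=Y_k$ and $\lambda_k=\lambda(U_{k+1})$.

**B.2** From every starting point, $E[U_1-U_0]\le D$ and $E\,|\{k\ge0:U_k<U_0+a\}|\le1/a$.

**B.3** For the process started with $U_0=0$, the residual times $\min\{U_k:U_k>t\}-t$, $t\ge0$, form a tight family.

The assumptions of [6] give B.1 and B.2. Condition B.3 is not listed there, but such control of residual times is used at the end of the proof of Lemma 5.1 of that paper. It holds for unit and for unit-mean exponential holding times, the two examples given there.

**THEOREM 3.** *Under irreducibility, WR and B.1–B.3, parts (a)–(c) of Theorem 1 hold for $X(t)$ started with $U_0=0$, with the series replaced by $\int_0^\infty\lambda(t)^d\,dt$ in (b) and by $\int_0^\infty\lambda(t)^{d^*}dt$ in (c).*

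PROOF. Write $L_e(s,t)=\int_s^t\lambda(u)^e\,du$, and first let $U_0=s$. The proof of Lemma 3.1 allows random $\lambda_k$, provided they are nonincreasing and $\mathcal F_k$-measurable. The lemma therefore holds for $Y$ and stopping times of $(\mathcal F_k)$, with $\lambda(s)$ in place of $\lambda_s$. By monotone convergence, the stopping time need not be bounded.

By B.2, each interval $[u,u+a)$ contains on average at most $1/a$ of the $U_k$. Hence $U_k\to\infty$ almost surely, and

$$E\sum_{k:\,U_{k+1}\le t}\lambda_k^f\le a^{-1}\lambda(s)^f+a^{-2}L_f(s,t). \tag{6.1}$$

For $\tau=\min\{k:Y_k\in W_e\}$, the bound on mean holding times gives

$$E\,L_e(s,U_\tau)\le D\,E\sum_{k<\tau}\lambda(U_k)^e\le D\Bigl(1+E\sum_{k<\tau}\lambda_k^e\Bigr)\le D(1+M), \tag{6.2}$$

where the last step is the proof of Lemma 4.1.

Inequality (6.2) yields the bound of Lemma 4.1 for the states $Y_k$ with $U_k\le t$, with a larger constant $M'$. The bound of Lemma 4.2 holds in the same sense: in its proof, take $\tau=\min\{k:U_{k+1}>t\}$ and estimate $G_H(w)$ by (6.1). Consequently (5.1) holds for $X(t)$, with constant $M'$, whenever $U_0=s<t$.

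Now let $U_0=0$ and $e=d(z)$, and suppose that $L_e(0,\infty)=\infty$. Fix $r>0$. For large $t$, choose $s$ with $L_e(s,t)=2r$, and let $U$ be the first $U_k$ exceeding $s$. By B.3, $P[U>s+r]\le\epsilon(r)$ uniformly in $s$, where $\epsilon(r)\to0$ as $r\to\infty$. If $U\le s+r$, then $r\le L_e(U,t)\le2r$. Restarting at $U$ gives

$$\limsup_{t\to\infty}P[X(t)=z]\le\epsilon(r)+M'/r .$$

Letting $r\to\infty$ proves (a) and the sufficiency in (b) and (c).

Suppose instead that $L_{d(z)}(0,\infty)<\infty$, and choose $e$ and $C$ as in §5.2, with integrals in place of series. For any $s$, there is positive probability that $Y_k=z$ and $U_k\ge s$ for some $k$. The exit bound then shows that, with positive probability, $X(t)\in C$ for all large $t$. As before, (5.3) follows, and it gives the necessity in (b) and (c). ■

EXAMPLE. Let $\mathcal S=\{0,1\}$ and $V(x)=x$. Let $Y$ move up with probability $\lambda_k$ and down with probability one. Take integers $0=t_0<t_1<\cdots$, and set $\lambda(t)=1/(j+1)$ on $[t_{j-1},t_j)$. All holding times equal one, with one exception: a visit to state 1 beginning at $u\in[t_{j-1},t_j)$ lasts until $t_j+1$ with probability $1/(t_j+1-u)$. Then B.1 and B.2 hold with $D=2$ and $a=1$.

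Let $u$ be an integer with $t_{j-1}<u\le t_j-2$. Given that no visit lasting until $t_j+1$ has begun before $u$, one begins at $u$ or $u+1$ with probability at least $1/((j+1)(t_j+1-u))$. Since the harmonic series diverges, the $t_j$ can be chosen successively so that $P[X(t_j)=1]\ge1/2$ for every $j\ge1$. State 1 is not a local minimum, so (a) can fail without B.3.

## References

[1] Borkar, V. S. (1992). Pathwise Recurrence Orders and Simulated Annealing. *J. Appl. Probab.* **29** 472–476.

[2] Catoni, O. (1991). Sharp Large Deviations Estimates for Simulated Annealing Algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **27** 291–383.

[3] Chiang, T.-S. and Chow, Y. (1989). A Limit Theorem for a Class of Inhomogeneous Markov Processes. *Ann. Probab.* **17** 1483–1502.

[4] Connors, D. P. and Kumar, P. R. (1988). Balance of Recurrence Order in Time-Inhomogeneous Markov Chains with Application to Simulated Annealing. *Probab. Engrg. Inform. Sci.* **2** 157–184.

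[5] Connors, D. P. and Kumar, P. R. (1989). Simulated Annealing Type Markov Chains and Their Order Balance Equations. *SIAM J. Control Optim.* **27** 440–461.

[6] Hajek, B. (1988). Cooling Schedules for Optimal Annealing. *Math. Oper. Res.* **13** 311–329.

[7] Holley, R. and Stroock, D. (1988). Simulated Annealing via Sobolev Inequalities. *Comm. Math. Phys.* **115** 553–569.

[8] Miclo, L. (1992). Recuit simulé sans potentiel sur un ensemble fini. *Séminaire de Probabilités XXVI*, Lecture Notes in Math. **1526** 47–60.

[9] Miclo, L. (1995). Une étude des algorithmes de recuit simulé sous-admissibles. *Ann. Fac. Sci. Toulouse Math.* (6) **4** 819–877.

[10] Niemiro, W. and Pokarowski, P. (1995). Tail Events of Some Nonhomogeneous Markov Chains. *Ann. Appl. Probab.* **5** 261–293.

[11] Tsitsiklis, J. N. (1989). Markov Chains with Rare Transitions and Simulated Annealing. *Math. Oper. Res.* **14** 70–90.
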